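# On the possible limit laws of the missing mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a sample from a discrete population grows, which limit laws can the probability of discovering a new type have? Ayed, Battiston, Camerlenghi and Favaro studied this probability, the missing mass, through two priors. Under the Dirichlet prior its rescaled posterior tends to a gamma law, and under the stable prior it tends to a point mass. We show that there is no third behaviour. Under an arbitrary prior, if the posterior converges after a deterministic rescaling, then the limit is a point mass or a gamma law. In the second case the scale must be $1/n$, and the counts of rare types must have the same Poisson limits as under a Dirichlet prior. For a fixed distribution the gamma laws disappear: the only non-degenerate limit of the missing mass is Gaussian, and the only non-zero limit of the rescaled multiplicative loss of the Good–Turing estimator is half-normal. The scale of that loss then determines the missing mass. This gives a converse to the known rate results: for $\alpha\in(0,1)$, the exact rate is $n^{-\alpha/2}$ if and only if the type proportions have a power-law tail with parameter $\alpha$.

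## 1 Introduction

As a sample from a discrete population grows, which limit laws can the probability of discovering a new type have? This probability is the missing mass, whose study goes back to Good (1953). Let $P=\sum_{j\ge1}p_j\delta_{\omega_j}$ have infinitely many atoms, and let $\mathbf X_n=(X_1,\dots,X_n)$ be an independent sample from $P$. Write $K_{n,r}$ for the number of types seen exactly $r$ times. The missing mass, and the multiplicative loss of its Good–Turing estimator $K_{n,1}/n$, are

$$
M_n=\sum_{j\ge1}p_j\mathbf 1(\omega_j\notin\mathbf X_n),\qquad L_n=\left|\frac{K_{n,1}}{nM_n}-1\right|.
$$

Ohannessian and Dahleh (2012) proved that $L_n\to0$ when $P$ is regularly varying; see also Ben-Hamou et al. (2017). Mossel and Ohannessian (2019) proved that no estimator is consistent under this loss for all $P$. Ayed et al. (2018) gave a Bayesian proof of the latter fact and showed that $n^{-\alpha/2}$ is the optimal rate for power laws. Favaro and Naulet (2023) extended their method to minimax risks and to higher-order missing masses.

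The lower bounds of Ayed et al. rest on two posterior laws. Under a Dirichlet prior with total mass $\theta$, the posterior of $M_n$ is $\mathrm{Beta}(\theta,n)$. The posterior of $nM_n$ therefore tends to a gamma law, and the relative uncertainty never vanishes. Under the $\alpha$-stable prior, the posterior of $n^{1-\alpha}M_n$ tends to a random point mass. We ask whether other priors can produce other limits, and which limits a single $P$ can produce without a prior. To our knowledge these questions have not been considered.

The existing limit theory starts from a prescribed limit. Zhang and Zhang (2009), extending Esty (1983), gave a necessary and sufficient condition for the Good–Turing error, divided by its standard deviation, to be asymptotically standard normal. They also obtained Poisson limits in a setting where $P$ may change with $n$. See Grabchak and Zhang (2017), Chang and Grabchak (2023) and Chang et al. (2025) for later developments. The work closest in spirit to ours is Barbour and Gnedin (2009). They showed that if the variances of all the $K_{n,r}$ diverge and all their correlations converge, then regular variation holds. They also recall that these counts have no non-trivial limit law when $P$ is geometric. On the Bayesian side, Regazzini (1978) and Lo (1991) characterized the Dirichlet process by exact identities for its predictive distributions.

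We prescribe neither the limit nor the norming constants, and we assume nothing about the prior or about the tail of $P$. We prove that: i) posterior limits are point masses or gamma laws, and a gamma limit forces the rare types to behave as under a Dirichlet prior; ii) for a fixed $P$, only Gaussian limits occur; iii) the exact rate of the Good–Turing estimator determines the missing mass. The starting point for i) is that a stretch of observations without a discovery tilts the law of $M_n$ exponentially. The idea that invariance under tilting singles out gamma laws comes from the limit theory of exponential families (Balkema et al., 1999).

Section 2 states the results and Section 3 discusses them. Section 4 contains the proofs, which use four lemmas collected in the Appendix. We use the following notation:

- $\Rightarrow$ is convergence in law, and $N$ is a standard Gaussian variable;
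- $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants;
- $C$ is a finite constant whose value may change;
- $\mathrm{Gamma}(\theta)$ is the gamma law with shape $\theta$ and scale one, with $\mathrm{Gamma}(0)=\delta_0$;
- $\Phi_r(t)=\sum_j(tp_j)^re^{-tp_j}/r!$ is the expected number of types seen $r$ times in a sample of $\mathrm{Poisson}(t)$ size.

## 2 Main results

We first let $P$ be drawn from a prior. The prior is arbitrary, and in particular the atoms need not be independent of the masses. Convergence of posteriors means weak convergence, in probability under the joint law of $P$ and the observations. The limit may be random.

**Theorem 2.1.** *Let $a_n>0$ be constants, and suppose that the posterior law of $M_n/a_n$ converges to a random probability measure $F$ on $[0,\infty)$. Then either $F$ is almost surely a point mass, or all of the following hold for some random variable $\theta\ge0$:*

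1. *$na_n$ has a finite positive limit;*
2. *the posterior law of $nM_n$ converges to $\mathrm{Gamma}(\theta)$;*
3. *for every $d$, $(\theta,K_{n,1},\dots,K_{n,d})\Rightarrow(\theta,Z_1,\dots,Z_d)$, where given $\theta$ the $Z_r$ are independent $\mathrm{Poisson}(\theta/r)$ variables.*

The stable prior is an instance of the first alternative, and the Dirichlet prior is an instance of the second. The limit in part 3 is the classical one for the Ewens sampling formula (Arratia et al., 1992). Thus a prior whose posterior settles down without concentrating must resemble a Dirichlet prior on the rare types.

The norming in Theorem 2.1 has to be deterministic, as the next result shows.

**Proposition 2.1.** *For every law $F$ on $[1,2]$ there are a prior and positive statistics $A_n=A_n(\mathbf X_n)$ such that the posterior law of $M_n/A_n$ converges to $F$.*

From now on $P$ is fixed. In this setting the gamma limit cannot occur.

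**Theorem 2.2.** *If $(M_n-b_n)/a_n$ converges in law to a non-degenerate limit, for some constants $a_n>0$ and $b_n$, then the limit is Gaussian. In particular, if $M_n/a_n$ converges in law, then the limit is a constant.*

So the exponential law behind the impossibility proof of Ayed et al. (2018) is an effect of averaging over $P$, and no single distribution reproduces it. The Gaussian limit does occur under regular variation (Chebunin and Zuyev, 2022).

### 2.1 Exact rates and regularly varying $P$

In Ayed et al. (2018), $r_n$ is a convergence rate when $L_n/r_n$ is tight. We call a positive sequence $r_n$ an *exact rate* for $P$ when $L_n/r_n$ converges in law to a limit other than $\delta_0$. We do not assume that $r_n\to0$. Put

$$
v=\Phi_1+2\Phi_2,\qquad \varepsilon=\frac{\sqrt v}{\Phi_1},\qquad \beta=\frac{\Phi_1+6\Phi_3}{v^{3/2}}.
$$

**Theorem 2.3.** *An exact rate for $P$ exists if and only if $\beta(n)\to0$. Every exact rate $r_n$ tends to zero, and for some $\sigma>0$ it satisfies*

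$$
\sigma r_n\sim\varepsilon(n),\qquad L_n/r_n\Rightarrow\sigma|N|.
$$

Sufficiency follows from Lyapunov's theorem and is covered by Zhang and Zhang (2009). The new assertion is that no other limit and no other norming is possible. Taking $r_n=1$ gives a dichotomy: either the Good–Turing estimator is consistent at $P$, or its loss has no limit law at all. In particular, the Poisson regime of Zhang and Zhang never arises for a fixed $P$.

The next theorem recovers the missing mass from the rate.

**Theorem 2.4.** *If $L_n/r_n\Rightarrow\sigma|N|$ with $\sigma>0$, then*

$$
\frac{\sigma^2M_n}{n}\sum_{k=1}^nkr_k^2\to1\quad\text{in probability.}\tag{1}
$$

*Moreover, let $\alpha\in(0,1)$ and let $\ell$ be slowly varying. Then $n^{-\alpha/2}\ell(n)^{-1/2}$ is an exact rate for $P$ if and only if, for some $c>0$,*

$$
\#\{j:p_j\ge x\}\sim c\,x^{-\alpha}\ell(1/x)\quad\text{as }x\downarrow0.\tag{2}
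$$

*In that case $\sigma^2=(2-\alpha)/(c\,\alpha\Gamma(1-\alpha))$.*

Asymptotic normality under (2) is known (Grabchak and Zhang, 2017). The converse shows that regular variation is necessary for the rate of Ayed et al. to be exact.

Finally, consistency alone already gives the Gaussian limit for almost all sample sizes.

**Proposition 2.2.** *Suppose that $\Phi_1(n)\to\infty$, which holds whenever $L_n\to0$ in probability. Then, along a set of integers of density one,*

$$
\frac1{\varepsilon(n)}\left(\frac{K_{n,1}}{nM_n}-1\right)\Rightarrow N.
$$

*The exceptional set cannot be removed: there is a $P$ for which $L_n\to0$ in probability and no exact rate exists.*

## 3 Discussion

We have determined the possible limit laws of the missing mass, both a posteriori and for a fixed distribution. The two priors of Ayed et al. (2018) represent the only two kinds of posterior limit. For a fixed distribution, a limit law for the Good–Turing loss forces consistency, and a regularly varying exact rate of index $-\alpha/2$, $\alpha\in(0,1)$, forces a regularly varying tail.

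Two questions remain open. The prior in Proposition 2.1 has very large gaps between its masses, and one of its atoms carries information about them. We do not know which limits are possible under data-dependent norming when the atoms are independent of the masses and $1/(nM_n)$ is tight. It would also be of interest to extend Theorems 2.3 and 2.4 to the total mass of the types seen $r\ge1$ times.

## 4 Proofs

We will repeatedly use convergence of types in the following form.

**Lemma 4.1.** *Suppose that $\zeta_k\Rightarrow\zeta$ and $c_k\zeta_k+d_k\Rightarrow\zeta'$, with $c_k>0$. Assume either that both limits are non-degenerate, or that $d_k=0$ and neither limit is almost surely zero. Then $c_k\to c\in(0,\infty)$, $d_k\to d$, and $\zeta'$ has the law of $c\zeta+d$.*

*Proof.* The first case is classical (Feller, 1971, Section VIII.2). In the second, a subsequence with $c_k\to0$ would give $\zeta'=0$, and one with $c_k\to\infty$ would give $\zeta=0$. The limit point is unique because the law of $c\zeta$ determines $c$. $\square$

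For a fixed $P$ we work in the Poisson scheme. Let $Y_j(t)$ be independent Poisson processes with rates $p_j$, and set

$$
M(t)=\sum_jp_j\mathbf 1(Y_j(t)=0),\qquad K_1(t)=\sum_j\mathbf 1(Y_j(t)=1),
$$

$$
D(t)=K_1(t)-tM(t),\qquad L(t)=\frac{|D(t)|}{tM(t)}.
$$

By Lemma 5.1 we may replace $(M_n,K_{n,1},L_n)$ by $(M(n),K_1(n),L(n))$. Both $K_1(t)$ and $tM(t)$ have mean $\Phi_1(t)$. Their variances are at most $\Phi_1(t)$ and $2\Phi_2(t)$, respectively. Since $\lambda e^{-\lambda}\le1/2$, we also have

$$
\mathbb P(L(t)=1)\ge\mathbb P(K_1(t)=0)=\prod_j(1-tp_je^{-tp_j})\ge e^{-2\Phi_1(t)}.\tag{3}
$$

We call $P$ *sparse* if $\sup_{x>0}\#\{j:x<p_j\le2x\}<\infty$.

### 4.1 Proof of Theorem 2.1

Assume that $F$ is non-degenerate with positive probability. Let $\varphi$ be its Laplace transform, and let $\mathcal F_n=\sigma(\mathbf X_n)$. We may take $F$ to be $\mathcal F_\infty$-measurable. The variables $M_n/a_n$ are tight. Also $a_n\to0$, because $M_n\to0$ almost surely and $F$ is not almost surely $\delta_0$.

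*Step 1: a functional equation.* Let $m=m(n)\ge n$ satisfy $(m-n)a_n\to s\in[0,\infty)$. Let $B$ be the event that $X_{n+1},\dots,X_m$ contain no new type. Then

$$
\mathbb P(B\mid P,\mathcal F_n)=(1-M_n)^{m-n}=e^{-sM_n/a_n}+o(1)\quad\text{in probability.}
$$

Let $\xi$ be bounded and $\mathcal F_\infty$-measurable. By martingale convergence it can be replaced by $\mathbb E(\xi\mid\mathcal F_n)$ with an error that vanishes in $L^1$. Hence, for $z\ge0$,

$$
\mathbb E[\xi\mathbf 1_Be^{-zM_n/a_n}]\to\mathbb E[\xi\varphi(s+z)].\tag{4}
$$

Now $B\in\mathcal F_m$, and $M_m=M_n$ on $B$. Replacing $\xi$ by $\mathbb E(\xi\mid\mathcal F_m)$ and using the hypothesis at time $m$ gives

$$
\mathbb E[\xi\mathbf 1_Be^{-zM_n/a_m}]=\mathbb E[\xi\varphi(z)\mathbf 1_B]+o(1)\to\mathbb E[\xi\varphi(z)\varphi(s)].\tag{5}
$$

The last limit is (4) with $\xi\varphi(z)$ in place of $\xi$ and zero in place of $z$.

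Let $c\in[0,\infty]$ be a limit point of $a_n/a_m$. If $c=\infty$, comparing (4) and (5) for $\xi\ge0$ gives $\varphi(z)\varphi(s)\le\varphi(s+1)$ for all $z>0$. Letting $z\to0$ then forces $F=\delta_0$ almost surely, which is excluded. So $c$ is finite, and almost surely

$$
\varphi(s+cz)=\varphi(s)\varphi(z)\quad\text{for all }z\ge0.\tag{6}
$$

With positive probability $\varphi$ is strictly decreasing. Hence $c$ is positive and is determined by $s$, so that $a_n/a_m\to c(s)$.

*Step 2: the limit law.* Put $\psi=-\log\varphi$ and work on $\{F\ne\delta_0\}$. For rational $s>0$, differentiate (6) twice at $z=0+$. This shows that $F$ has finite mean $\mu=c(s)\psi'(s)$ and finite variance $\kappa=-c(s)^2\psi''(s)$. Therefore $(1/\psi')'(s)=\kappa/\mu^2$ for rational $s>0$, and by continuity for all $s>0$. With $\gamma=\kappa/\mu$ we obtain

$$
\psi'(s)=\frac{\mu}{1+\gamma s},\qquad c(s)=1+\gamma s.
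$$

The second identity shows that $\gamma$ is not random. It is positive because $F$ is sometimes non-degenerate. Thus $\varphi(s)=(1+\gamma s)^{-\theta}$ with $\theta=\mu/\gamma$. This also holds, with $\theta=0$, on $\{F=\delta_0\}$.

*Step 3: the scale.* Put $u_n=1/(\gamma a_n)$, which tends to infinity. Step 1 applies to every sequence $m(n)$ for which $(m-n)a_n$ converges. Hence

$$
u_{n+i}=u_n+i+o(u_n)\quad\text{uniformly for }0\le i\le u_n.\tag{7}
$$

Start from a large $n_0$ and let $n_{k+1}=n_k+\lfloor u_{n_k}\rfloor$. By (7), $u_{n_{k+1}}-u_{n_k}\sim n_{k+1}-n_k$, and summing gives $u_{n_k}\sim n_k$. Applying (7) between $n_k$ and $n_{k+1}$ gives $u_n\sim n$. This proves parts 1 and 2.

*Step 4: the counts are tight.* Let

$$
T_n=\sum_j\min(np_j,1)\mathbf 1(\omega_j\notin\mathbf X_n),\qquad H_n=\mathbb E(T_n\mid P).
$$

Given $P$ the indicators are negatively correlated, so $\mathrm{Var}(T_n\mid P)\le H_n$. Since $T_n\le nM_n$ is tight, Chebyshev's inequality shows that $H_n$ is tight. For $n\ge r$ and $n'\in\{2n,2n+1\}$,

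$$
\mathbb E(K_{n',r}\mid P)\le\sum_j(3np_j)^re^{r-np_j}(1-p_j)^n\le C_rH_n.
$$

Hence $\mathbf K_n=(K_{n,1},\dots,K_{n,d})$ is tight.

*Step 5: the law of the counts.* Each posterior is symmetric in the observations, so $\theta$ is almost surely invariant under finite permutations of them. By the Hewitt–Savage law, applied given $P$, it is a function of $P$. For bounded continuous $f$, $\mathbf k\in\mathbb Z_+^d$ and $r\le d$, we claim that

$$
\binom{n+r}{r}\mathbb E[f(\theta)\mathbf 1(\mathbf K_n=\mathbf k)M_n^r]=\sum_{\mathbf m}\prod_i\binom{k_i+m_i}{m_i}\,\mathbb E[f(\theta)\mathbf 1(\mathbf K_{n+r}=\mathbf k+\mathbf m)],\tag{8}
$$

where the sum is over $\mathbf m\in\mathbb Z_+^d$ with $\sum_iim_i=r$.

Indeed, given $P$ and $\mathbf X_n$, $M_n^r$ is the probability that the next $r$ observations all avoid $\mathbf X_n$. Consider the $r$-subsets of $\{1,\dots,n+r\}$ that are unions of blocks of the sample partition and whose removal leaves the counts $\mathbf k$. By exchangeability, the left side of (8) is the expectation of $f(\theta)$ times the number of these subsets. The right side counts them according to the sizes of the removed blocks.

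Taking $r=d$ and $f=1$ in (8) shows that $\mathbf 1(\mathbf K_n=\mathbf k)(nM_n)^r$ is uniformly integrable for $r<d$. Choose a subsequence along which $(\theta,\mathbf K_n)\Rightarrow(\theta,\mathbf K)$. The same limit holds with $\mathbf K_{n+r}$, because with probability tending to one the next $r$ observations belong to types already seen more than $d$ times. By part 2 and the replacement used in Step 1, $nM_n$ converges jointly to a variable that is $\mathrm{Gamma}(\theta)$ given $(\theta,\mathbf K)$.

Put $q(\mathbf k)=\mathbb P(\mathbf K=\mathbf k\mid\theta)\prod_ik_i!$. For $r<d$, the limit of (8) is

$$
q(\mathbf k)\,\frac{\theta(\theta+1)\cdots(\theta+r-1)}{r!}=\sum_{\mathbf m}\frac{q(\mathbf k+\mathbf m)}{\prod_im_i!}\quad\text{almost surely.}
$$

The fraction on the left equals $\sum_{\mathbf m}\prod_i(\theta/i)^{m_i}/m_i!$, as one sees by expanding $(1-x)^{-\theta}=\exp(\theta\sum_ix^i/i)$. Apart from the unit vector $\mathbf e_r$, every $\mathbf m$ in the sum involves only indices below $r$. Induction on $r$ therefore gives $q(\mathbf k+\mathbf e_r)=(\theta/r)q(\mathbf k)$ for all $\mathbf k$ and all $r<d$. So, given $\theta$, the first $d-1$ coordinates of $\mathbf K$ are independent $\mathrm{Poisson}(\theta/r)$ variables. Since $d$ and the subsequence are arbitrary, part 3 follows. $\square$

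### 4.2 Proof of Theorem 2.2

If $P$ is not sparse, Lemma 5.3 gives a subsequence along which $M(n)$ is asymptotically Gaussian. The limit is then Gaussian by Lemma 4.1.

Suppose that $P$ is sparse, and let $S_\tau$, $\tau>0$, be the variables of Lemma 5.4. Each is a non-degenerate limit of rescaled missing masses along a subsequence. If a non-degenerate limit existed along the full sequence, Lemma 4.1 would give

$$
S_\tau\overset d=c(\tau)S_1+d(\tau),\qquad c(\tau)>0.
$$

The mean and variance of $S_\tau$ are finite and continuous in $\tau$, so $c$ and $d$ are continuous. All the $S_\tau$ have the same countable set of atoms, which contains at least two points. The map $y\mapsto c(\tau)y+d(\tau)$ sends this set into itself, so $(c,d)$ takes only countably many values. It is therefore constant. This is impossible, because $\mathbb ES_\tau=\sum_ix_ie^{-\tau x_i}$ is strictly decreasing.

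The last assertion follows because a non-degenerate Gaussian law is not supported on $[0,\infty)$. $\square$

### 4.3 Proof of Theorem 2.3

If $\beta(n)\to0$, then $\varepsilon(n)$ is an exact rate by Lemma 5.2. Conversely, suppose that $L(n)/r_n\Rightarrow G\ne\delta_0$.

*Step 1: $P$ is not sparse.* Suppose that it is. We use Lemma 5.4, with $n=\lfloor\tau n_k\rfloor$.

Assume first that $\inf_ix_i=0$. Then $S_\tau>0$ almost surely, and $L(n)\Rightarrow|K_\tau/(\tau S_\tau)-1|$. The variable $K_\tau/S_\tau$ has atoms at $0$ and at some $q>0$ that does not depend on $\tau$. So the limit has atoms at $1$ and at $|q/\tau-1|$. By Lemma 4.1 it is a rescaling of $G$. Hence $|q/\tau-1|$ is a ratio of two atoms of $G$ for every $\tau>0$. This is impossible, since there are only countably many such ratios.

Assume next that $x_*=\inf_ix_i>0$. Let $w_k>0$ be the total mass of the types with $n_kp_j<x_*/2$. Sparsity and the vague convergence in Lemma 5.4 give $n_kw_k\to0$, so these types are all unseen with probability tending to one. On that event, $M(n)=w_k$ if all other types have been seen, and $n_kM(n)\ge x_*/2$ otherwise. It follows that

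$$
nw_kL(n)\Rightarrow K_\tau\mathbf 1(S_\tau=0).
$$

This limit is not almost surely zero, so it is a rescaling of $G$. Thus $1-G(\{0\})\le\mathbb EK_\tau=\sum_i\tau x_ie^{-\tau x_i}$ for every $\tau$. Letting $\tau\to\infty$ gives $G=\delta_0$, a contradiction.

*Step 2: the limit is half-normal.* By Lemmas 5.3 and 5.2, there is a subsequence along which $\varepsilon(n)\to0$ and $L(n)/\varepsilon(n)\Rightarrow|N|$. Hence $G$ is the law of $\sigma|N|$ for some $\sigma>0$, and $\liminf r_n=0$. Since $G$ has no atoms, $\mathbb P(L(n)=1)\to0$. By (3), $\Phi_1(n)\to\infty$, and therefore $K_1(n)/\Phi_1(n)\to1$ in probability.

*Step 3: $r_n\to0$.* Otherwise there are $\eta>0$ and $n_k\to\infty$ with $r_{n_k-1}\le\eta<r_{n_k}$. Then $L(n_k-1)$ is tight, and by Lemma 5.1(ii) so is $L(n_k)$. Hence $r_{n_k}$ is bounded.

Put $R_k=\mathbb EM(n_k)=\Phi_1(n_k)/n_k$. Along a further subsequence, $M(n_k)/R_k\Rightarrow Z$, where $Z>0$ and $|1/Z-1|$ has the law of $\rho|N|$ for some $\rho>0$.

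We compare this limit with the one at a slightly later time. Let $\Psi(t)=\sum_j(1-e^{-tp_j})$, so that $\Psi'(t)=\mathbb EM(t)$. For $t\ge n_k$ and $u=z/R_k$,

$$
\mathbb Ee^{-uM(t)}=\prod_j(1-y_j),\qquad y_j=e^{-tp_j}(1-e^{-up_j}).
$$

Here $\max_jy_j\le u/t\le z/\Phi_1(n_k)\to0$, and $\sum_jy_j=\Psi(t+u)-\Psi(t)\le z$. Consequently

$$
\log\mathbb Ee^{-uM(t)}=\Psi(t)-\Psi(t+u)+o(1).
$$

Apply this at $t=n_k$ and at $t=m_k:=n_k+\lfloor1/R_k\rfloor$. Rounding changes $\Psi$ by at most $R_k\to0$, so

$$
\mathbb Ee^{-zM(m_k)/R_k}\to\frac{\mathbb Ee^{-(1+z)Z}}{\mathbb Ee^{-Z}}.
$$

Thus $M(m_k)/R_k\Rightarrow Z'$, where $\mathbb P(Z'\in dy)$ is proportional to $e^{-y}\mathbb P(Z\in dy)$.

By Fatou's lemma, $\mathbb EM(m_k)/R_k\to c\in(0,1]$ along a further subsequence. Then $L(m_k)\Rightarrow|c/Z'-1|$. This limit has no atoms, so by Lemma 4.1 it has the law of $\rho'|N|$ for some $\rho'>0$.

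For $y<1/2$, the event $Z\le y$ equals the event $|1/Z-1|\ge1/y-1$. The same holds for $Z'/c$. Hence on $(0,c/2)$ the variables $Z$ and $Z'$ have densities proportional to

$$
y^{-2}\exp\left(-\frac{(1/y-1)^2}{2\rho^2}\right)\quad\text{and}\quad y^{-2}\exp\left(-\frac{(c/y-1)^2}{2\rho'^2}\right).
$$

The logarithm of the second density divided by the first is a polynomial in $1/y$. It must also equal $-y$ plus a constant, which is a contradiction.

*Step 4: truncated moments.* By Steps 2 and 3, $nM(n)/\Phi_1(n)\to1$ in probability. With $a_n=\sigma r_n\Phi_1(n)/n$ we therefore have $|D(n)|/(na_n)\Rightarrow|N|$.

The variable $D(n)$ is the sum of the independent centred variables $\mathbf 1(Y_j(n)=1)-np_j\mathbf 1(Y_j(n)=0)$. The $j$th of them gives probability at most $1-np_je^{-np_j}$ to any interval of length $1/2$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) then gives $\mathbb P(|D(n)|\le h)\le Ch/\sqrt{\Phi_1(n)}$ for $h\ge1$. Hence $na_n\to\infty$, and the summands divided by $na_n$ form a null array. Its rows are infinite, but they converge in $L^2$ and can be cut without affecting any limit.

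Every subsequential limit of $D(n)/(na_n)$ is thus infinitely divisible with a half-normal modulus. An infinitely divisible law with sub-Gaussian tails is Gaussian (Sato, 1999, Theorem 26.1). Its second and fourth moments are $1$ and $3$, so it is standard. Therefore $D(n)/(na_n)\Rightarrow N$.

We now use the normal convergence criterion (Kallenberg, 2002, Theorem 5.15). For a null array whose sums converge to $N$, it states that the probabilities of exceeding any $\eta>0$ in modulus sum to $o(1)$, and that the means and variances truncated at $1$ sum to $o(1)$ and $1+o(1)$. Set

$$
V(n,x)=\sum_{p_j\le x}\left(\frac{p_j}n+p_j^2\right)e^{-np_j}.
$$

For every $\eta>0$ the criterion gives

$$
\sum_{p_j>\eta a_n}e^{-np_j}\to0,\qquad\sum_{p_j>a_n}p_je^{-np_j}=o(a_n),\qquad V(n,\eta a_n)\sim a_n^2.\tag{9}
$$

For $\eta=1$, the third relation is the variance condition, simplified by the second relation and $na_n\to\infty$. The first relation extends it to all $\eta$.

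*Step 5: removing the truncation.* By Lemma 5.1(ii), $|D(n+1)-D(n)|\le1$ with probability tending to one. Lemma 4.1 then gives $a_{n+1}/a_n\to1$.

Let $n'=n-\lfloor1/a_n\rfloor$, so that $n'\sim n$. We claim that $a_{n'}\le2a_n$ for large $n$. If not, then for infinitely many $n$ there is $m\in[n',n]$ with $2a_n\le a_m\le3a_n$. Since $(n-m)a_n\le1$,

$$
V(n,a_n)\ge\frac m{en}V(m,a_n)\ge\frac m{en}V(m,a_m/3)\ge\left(\frac4e+o(1)\right)a_n^2.
$$

This contradicts (9), and the claim follows. For $q=2,3$ and every $\eta>0$, the first relation of (9) at time $n'$ now gives

$$
\sum_{p_j>\eta a_n}p_j^qe^{-np_j}\le\sup_{0<x\le1}x^qe^{-(n-n')x}\sum_{p_j>\eta a_{n'}/2}e^{-n'p_j}=o(a_n^q).
$$

With $q=2$, this and (9) give $v(n)\sim(na_n)^2$, that is, $\varepsilon(n)\sim\sigma r_n$. With $q=3$, they give $6\Phi_3(n)\le(\eta+o(1))(na_n)^3$ for every $\eta>0$. Since also $\Phi_1/v^{3/2}\le v^{-1/2}\to0$, we conclude that $\beta(n)\to0$. $\square$

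### 4.4 Proof of Theorem 2.4

Differentiating gives $t\Phi_1'=\Phi_1-2\Phi_2$, and hence

$$
\frac d{dt}\frac{t^2}{\Phi_1(t)}=t\,\varepsilon(t)^2.
$$

The function $t^2/\Phi_1(t)$ vanishes at zero and is at least $t$. By Theorem 2.3 and Lemma 5.1(iii),

$$
\frac{n^2}{\Phi_1(n)}=\int_0^nt\,\varepsilon(t)^2\,dt\sim\sigma^2\sum_{k=1}^nkr_k^2.\tag{10}
$$

Since $nM_n/\Phi_1(n)\to1$ in probability by Lemma 5.2, this proves (1).

For each $r\ge1$, condition (2) is equivalent to

$$
\Phi_r(t)\sim\frac{c\,\alpha\Gamma(r-\alpha)}{r!}\,t^\alpha\ell(t);\tag{11}
$$

see Gnedin et al. (2007) or Barbour and Gnedin (2009, Section 5). If $r_n=n^{-\alpha/2}\ell(n)^{-1/2}$ is an exact rate, then (10) and Karamata's theorem give $\Phi_1(t)\sim(2-\alpha)\sigma^{-2}t^\alpha\ell(t)$. This is (11) for $r=1$, with the stated relation between $c$ and $\sigma$. Conversely, (11) for $r=1,2,3$ gives $\beta(n)\to0$ and $\varepsilon(n)^2\sim(2-\alpha)/\Phi_1(n)$, and Lemma 5.2 applies. $\square$

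### 4.5 Proof of Proposition 2.1

Let $e_i=4^{-i^2}$, and split the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_k|=k$. Independently, draw $i_k$ uniformly from $I_k$ and $\xi_k$ from $F$. Let the $k$th atom of $P$ be the point $1/(k+2)$, with mass $\xi_ke_{i_k}$. Put the remaining mass, which exceeds $2/5$, at a point $U\in[1/2,1]$ that is a one-to-one Borel function of $(i_k)_{k\ge1}$.

Let $i(n)$ minimize $|\log(ne_i)|$. Then $i(n)\to\infty$, and

$$
ne_i\ge2^{2i(n)-1}\ \text{ for }i<i(n),\qquad n\sum_{i>i(n)}e_i\le4^{-i(n)}.
$$

With probability tending to one, $i(n)$ is none of the $i_k$. Let $J$ be the first $k$ with $i_k>i(n)$. Set $A_n=e_{i_J}$ if $U$ has been observed, and $A_n=1$ otherwise. With probability tending to one, the observed atoms are exactly $U$ and those with $k<J$. Hence $M_n/A_n-\xi_J\to0$ in probability.

Now replace every observation of an atom $k\ge J$ by $U$. The modified sample equals $\mathbf X_n$ with probability tending to one. It is independent of $\xi_J$, which has law $F$. So for bounded Lipschitz $f$,

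$$
\sup_{E\in\sigma(\mathbf X_n)}\left|\mathbb E\left[\mathbf 1_E\left(f(M_n/A_n)-\int f\,dF\right)\right]\right|\to0.
$$

This says that the posterior mean of $f(M_n/A_n)$ converges to $\int f\,dF$ in $L^1$. $\square$

### 4.6 Proof of Proposition 2.2

By (3), consistency implies $\Phi_1(n)\to\infty$. The derivative of $v(t)/t^2=\sum_j(p_j/t+p_j^2)e^{-tp_j}$ is at most $-6\Phi_3(t)/t^3$. Hence $(t/\sqrt v)'\ge3\Phi_3/v^{3/2}$, and

$$
\int_1^T\beta(t)\,dt\le\int_1^T\frac{dt}{\sqrt{v(t)}}+\frac{2T}{\sqrt{v(T)}}=o(T).
$$

By Lemma 5.1(iii), the Cesàro means of $\beta(n)$ tend to zero. So $\beta(n)\to0$ along a set of density one, and Lemma 5.2 applies there.

For the example, take masses $ce^{-j^{2/5}}$ for $j\ge1$, together with $B_k=2^{3^k}$ masses equal to $cB_k^{-2}$ for each $k\ge1$. Here $c$ is the normalizing constant. The first family contributes $\asymp(\log t)^{3/2}$ to each $\Phi_r(t)$ (Barbour and Gnedin, 2009, Section 5). Splitting the sum at $tp_j=2\log t$ gives $2\Phi_2(t)\le2\Phi_1(t)\log t+1$ for large $t$. Hence $\varepsilon(n)\to0$, and $L_n\to0$ in probability by Chebyshev's inequality.

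At $n=\lfloor c^{-1}B_k^2\log B_k\rfloor$, the $k$th block contributes $\sim(\log B_k)^r/r!$ to $\Phi_r(n)$, and the other blocks contribute $o(1)$. Along these sample sizes $v(n)\asymp(\log n)^2$ and $\Phi_3(n)\asymp(\log n)^3$. So $\beta(n)\not\to0$, and by Theorem 2.3 no exact rate exists. $\square$

## 5 Appendix

**Lemma 5.1.** *For fixed $P$, as $n\to\infty$:*

*(i) the total variation distance between the laws of $(M_n,K_{n,1})$ and $(M(n),K_1(n))$ tends to zero;*

*(ii) $(M(n+1),K_1(n+1))=(M(n),K_1(n))$ with probability tending to one;*

*(iii) for each $r\ge1$, $\Phi_r(t)/\Phi_r(n)\to1$ uniformly for $t\in[n,n+1]$.*

*Proof.* For (i) we follow Barbour and Gnedin (2009, Lemma 2.1). Fix $J$ and let $\pi=\sum_{j>J}p_j$. The number of observations of types $j>J$ is $\mathrm{Binomial}(n,\pi)$ in one scheme and $\mathrm{Poisson}(n\pi)$ in the other. These laws are within $\pi$ in total variation. Given that number, the allocation to types has the same law in both schemes. In both schemes the first $J$ types appear at least twice with probability tending to one. Now let $J\to\infty$.

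For (ii), the probability of a change is at most $\sum_jp_j\mathbb P(Y_j(n)\le1)$, which tends to zero.

For (iii), fix $\eta>0$. Some $p_j$ is smaller than $\eta$, so the terms with $p_j>\eta$ make up a vanishing fraction of $\Phi_r(n)$. Passing from $n$ to $t$ multiplies every term by at most $(t/n)^r$, and every term with $p_j\le\eta$ by at least $e^{-\eta}$. $\square$

**Lemma 5.2.** *Along any sequence of integers on which $\beta(n)\to0$, we have $\varepsilon(n)\to0$, $nM(n)/\Phi_1(n)\to1$ in probability, and $D(n)/(nM(n)\varepsilon(n))\Rightarrow N$.*

*Proof.* The summands of $D(n)$ are independent and centred. Their variances sum to $v(n)$, and their third absolute moments sum to $\Phi_1(n)+6\Phi_3(n)$. By Lyapunov's theorem, $D(n)/\sqrt{v(n)}\Rightarrow N$. With $\lambda_j=np_j$, the Cauchy–Schwarz inequality gives

$$
v^2=\Big(\sum_j\lambda_je^{-\lambda_j}(1+\lambda_j)\Big)^2\le2\Phi_1(\Phi_1+6\Phi_3).
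$$

That is, $\varepsilon\le2\beta$. The variance of $nM(n)/\Phi_1(n)$ is at most $\varepsilon(n)^2$, and the result follows. $\square$

**Lemma 5.3.** *If $P$ is not sparse, then $\liminf\beta(n)=0$, and the standardized $M(n)$ converges in law to $N$ along a subsequence.*

*Proof.* Let $g(\lambda)$ be either $\lambda e^{-\lambda}$ or $\lambda^2e^{-\lambda}(1-e^{-\lambda})$, and put $h(t)=\sum_jg(tp_j)$. Since $g$ is bounded below on $[1,4]$ and $P$ is not sparse, the sequence $h(2^m)$ is unbounded. Along its record times $n=2^m$ we have $h(n/2)\le h(n)\to\infty$. Both choices of $g$ satisfy $(1+\lambda^2)g(\lambda)\le Cg(\lambda/2)$. With $\lambda_j=np_j$ it follows that, at these times,

$$
\sum_j(1+\lambda_j^2)g(\lambda_j)\le Ch(n).
$$

For the first choice this gives $\beta(n)\le Ch(n)^{-1/2}\to0$. For the second, $h(n)$ is the variance of $nM(n)$. The third absolute central moments of its summands sum to at most $\sum_j\lambda_jg(\lambda_j)\le Ch(n)$, and Lyapunov's theorem applies. $\square$

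**Lemma 5.4.** *If $P$ is sparse, there are integers $n_k\to\infty$ such that $\sum_j\delta_{n_kp_j}$ converges vaguely on $(0,\infty)$ to a non-zero counting measure $\sum_i\delta_{x_i}$, which has a bounded number of points in the intervals $(x,2x]$. For $\tau>0$ let $Z_i$ be independent $\mathrm{Poisson}(\tau x_i)$ variables, and set*

$$
K_\tau=\sum_i\mathbf 1(Z_i=1),\qquad S_\tau=\sum_ix_i\mathbf 1(Z_i=0).
$$

*Then $(K_1(n),n_kM(n))\Rightarrow(K_\tau,S_\tau)$ for $n=\lfloor\tau n_k\rfloor$. The law of $(K_\tau,S_\tau)$ is discrete, and its set of atoms does not depend on $\tau$. Both $K_\tau=0$ and $K_\tau=1$ have positive probability.*

*Proof.* Start from $n_k=\lfloor1/p_k\rfloor$. By sparsity, the counting measures are vaguely relatively compact. Pass to a convergent subsequence. The limit charges the point $1$ and is again sparse.

Write $\lambda_j=n_kp_j$. By sparsity, $\sum_{\lambda_j<\eta}\lambda_j$ and $\sum_{\lambda_j>1/\eta}\lambda_je^{-\tau\lambda_j/2}$ tend to zero with $\eta$, uniformly in $k$. Up to a constant, these sums bound the expected contribution of the corresponding types to either coordinate. The same is true for the limit. The remaining types are finite in number, and their Poisson means converge whenever $\eta$ and $1/\eta$ are not among the $x_i$. This proves the convergence in law.

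Consider the reference vector equal to $0$ where $x_i\le1$ and to $2$ where $x_i>1$. The probabilities that $\min(Z_i,2)$ differs from the reference value are summable. Hence $(\min(Z_i,2))_i$ almost surely differs from the reference vector in finitely many places. There are countably many such vectors, and each has positive probability for every $\tau$. Each determines $(K_\tau,S_\tau)$ by a formula that does not involve $\tau$. The remaining assertions follow. $\square$
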